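# Exact Transversality Conditions for Neutral Type Optimal Control Problems with Free Initial and Final Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a neutral optimal control problem with free initial and final moments, a discontinuous initial condition and equality end constraints. The right-hand side is smooth in the states and delayed derivatives. Either the neutral delays are iterates of one function, and the equation may be fully nonlinear, or they are arbitrary and enter linearly with coefficients depending on time only. For interior optimal moments, with inverse state delays Lipschitz near the initial moment, we prove a transversality condition that needs neither continuity along the optimal element nor absence of resonance. It contains a theorem of Gorgodze. For a continuous right-hand side, a compact control set and differentiable inverse delays the condition becomes explicit. Without resonance it consists of two equalities for the jumps of a maximized Hamiltonian. At a resonance it consists of inequalities on finitely many sectors, which may require different multipliers.

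---

Let $J=[a,b]$, let $O\subset R^n$ be open and let $U\subset R^r$ be arbitrary. The state delays $\tau_0(t)\equiv t,\tau_1,\dots,\tau_p$ are locally absolutely continuous homeomorphisms of $R$. The neutral delays $\eta_1,\dots,\eta_k$ are $C^1$ diffeomorphisms of $R$. We assume
$$\tau_i(t)\le t,\quad \dot\tau_i>0\ \text{a.e.},\qquad \eta_j(t)<t,\quad\dot\eta_j>0,$$
and put $\gamma_i=\tau_i^{-1}$, $\sigma_j=\eta_j^{-1}$. The $\gamma_i$ are then locally absolutely continuous.

Let $J_1=[a_1,b]$, where $a_1=\min_{i,j}\{\tau_i(a),\eta_j(a)\}$. Let $\Delta$ be a convex set of $C^1$ functions $\varphi:J_1\to O$, with the $C^1$ norm. Let $\Omega$ be a set of measurable functions $u:J\to U$ that is closed under switching: a function equal to one member of $\Omega$ on a measurable set and to another on its complement belongs to $\Omega$. The map $Q=(q^0,\dots,q^l)^T$ is of class $C^1$ on $J^2\times O^2$.

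The function $F(t,y,z,u)\in R^n$, where $y=(y_0,\dots,y_p)\in O^{p+1}$ and $z=(z_1,\dots,z_k)\in R^{nk}$, has three properties.

1) It is measurable in $t$, continuous in $(y,z,u)$ and continuously differentiable in $(y,z)$.

2) For every compact $K\subset O^{p+1}\times R^{nk}$ there are a constant $M_K$ and $L_K\in L_1(J)$ such that $|F|+|F_z|\le M_K$ and $|F_y|\le L_K(t)$ on $J\times K\times U$.

3) One of the following cases holds:

- **(A)** $\eta_j=\eta^j$ are the iterates of one function $\eta$ (this is no restriction when $k=1$);
- **(B)** the $\eta_j$ are arbitrary and $F=\sum_jA_j(t)z_j+f(t,y,u)$.

An *element* is $\mu=(T,x_0,\varphi,u)\in J^2\times O\times\Delta\times\Omega$, where $T=(t_0,t_1)$ and $t_0<t_1$. It determines the problem
$$\dot x(t)=F\big(t,\{x(\tau_i(t))\},\{\dot x(\eta_j(t))\},u(t)\big),\qquad t\in I=[t_0,t_1],\tag{1}$$
$$x(t)=\varphi(t),\quad t\in[a_1,t_0),\qquad x(t_0)=x_0.\tag{2}$$

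**DEFINITION 1.** A *solution* for $\mu$ is a function $x:[a_1,t_1]\to O$, absolutely continuous on $I$, for which (2) holds and (1) holds almost everywhere. We write $Q(\mu)=Q(t_0,t_1,x_0,x(t_1))$.

**DEFINITION 2.** An element is *admissible* if it has a solution and $q^1(\mu)=\dots=q^l(\mu)=0$.

**DEFINITION 3.** An admissible element $\tilde\mu$ is *locally optimal* if $q^0(\tilde\mu)\le q^0(\mu)$ for all admissible $\mu$ with $\rho(\mu,\tilde\mu)$ small enough, where
$$\rho(\mu,\mu')=|T-T'|+|x_0-x_0'|+\|\varphi-\varphi'\|+\operatorname{mes}\{u\ne u'\}.$$

Gorgodze [1] treats the case $k=p=1$, $F=A(t,v)z+f(t,y_0,y_1,u)$, with control $(u,v)$. The theorem there assumes that $A$, $f$ and the delayed derivative, taken along the optimal element, are continuous at certain points. It also assumes that the $\sigma$-iterates of $\tilde t_0$ and $\gamma(\tilde t_0)$ miss $\tilde t_1$. Both assumptions fail in very simple problems (Example 1), and we remove both.

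Fix an admissible $\tilde\mu=(\tilde T,\tilde x_0,\tilde\varphi,\tilde u)$ with solution $\tilde x$, and put $\tilde I=[\tilde t_0,\tilde t_1]$. Let $\bar x$ be the continuous function on $J$ that equals $\tilde x$ on $\tilde I$ and is constant on each side of $\tilde I$. Derivatives of $F$ along $\tilde\mu$ are written $F_{y_i}[t]$, $F_{z_j}[t]$. Derivatives of $Q$ at $\tilde\mu$ carry a tilde.

For a row vector $\pi=(\pi_0,\dots,\pi_l)$ let $\chi,\psi$ solve on $\tilde I$ the system
$$\begin{cases}\dot\chi(t)=-\sum_i\psi(\gamma_i(t))F_{y_i}[\gamma_i(t)]\dot\gamma_i(t),&\chi(\tilde t_1)=\pi\tilde Q_{x_1},\\[2pt] \psi(t)=\chi(t)+\sum_j\psi(\sigma_j(t))F_{z_j}[\sigma_j(t)]\dot\sigma_j(t),&\psi(t)=0\ \text{ for }t>\tilde t_1.\end{cases}\tag{4}$$
The second equation expresses $\psi$ through $\chi$ in finitely many steps. The first then becomes a linear Volterra equation with integrable coefficients. Hence the solution exists, is unique, is bounded and is linear in $\pi$. We extend $\chi$ continuously by constants outside $\tilde I$.

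For a continuous function $\xi$ on $J$ and an element $\mu$, let $\xi^\mu$ equal $\varphi$ for $t<t_0$ and $\xi$ for $t\ge t_0$. Define $Z(t)=Z(t;\xi,\mu)$ by the finite recursion
$$Z(t)=\dot\varphi(t)\quad(t<t_0),\qquad Z(t)=F\big(t,\{\xi^\mu(\tau_i(t))\},\{Z(\eta_j(t))\},u(t)\big)\quad(t_0\le t\le b).\tag{3}$$
When $\xi=\bar x$ and $\varphi=\tilde\varphi$, we denote this function by $z(t;t_0,u)$. In particular $z(\cdot;\tilde t_0,\tilde u)=\dot{\tilde x}$ a.e. on $\tilde I$. Put
$$E_\pi(T,u)=\pi\tilde Q_T(T-\tilde T)+\int_{t_0}^{t_1}\chi(t)z(t;t_0,u)\,dt-\int_{\tilde t_0}^{\tilde t_1}\chi(t)\dot{\tilde x}(t)\,dt,$$
$$W_\pi(d)=\sup_{u\in\Omega}E_\pi(\tilde T+d,u),\qquad d=(d_0,d_1),$$
$$\Phi_\pi(\varphi)=\sum_i\int_{\tau_i(\tilde t_0)}^{\tilde t_0}\psi(\gamma_i)F_{y_i}[\gamma_i]\dot\gamma_i\,\varphi\,dt+\sum_j\int_{\eta_j(\tilde t_0)}^{\tilde t_0}\psi(\sigma_j)F_{z_j}[\sigma_j]\dot\sigma_j\,\dot\varphi\,dt.$$
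Let $S=\{\pi:|\pi|=1,\ \pi_0\le0\}$, and let $\Pi$ be the set of $\pi\in S$ such that
$$\pi\tilde Q_{x_0}=-\chi(\tilde t_0),\qquad\Phi_\pi(\varphi)\le\Phi_\pi(\tilde\varphi)\ \ \forall\varphi\in\Delta,\qquad E_\pi(\tilde T,u)\le0\ \ \forall u\in\Omega.\tag{5}$$

**THEOREM 1.** *Let $\tilde\mu$ be locally optimal, let $\tilde t_0,\tilde t_1\in(a,b)$, and let the $\gamma_i$ be Lipschitz near $\tilde t_0$. Then $\Pi$ is nonempty and compact, and for every continuous map $d:\Pi\to R^2$*
$$\limsup_{\varepsilon\to0+}\ \frac1\varepsilon\,\inf_{\pi\in\Pi}W_\pi\big(\varepsilon d(\pi)\big)\le0.\tag{6}$$

Thus no shift of the moments, even one depending continuously on the multiplier, raises all the $W_\pi$ to first order. This dependence on $\pi$ lets us obtain one multiplier for many directions at once.

**COROLLARY.** *Under the hypotheses of Theorem 1, let $D\subset R^2$ be a closed convex cone and let $g:\Pi\to R^2$ be continuous. Suppose $W_\pi(d)\ge g(\pi)d-o(|d|)$ for $d\in D$, uniformly in $\pi\in\Pi$. Then some $\pi\in\Pi$ satisfies $g(\pi)d\le0$ for all $d\in D$.*

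To compute $W_\pi$ we introduce, for $T$ near $\tilde T$, an interval $\Sigma$, a *cell* for each $s\in\Sigma$, a function $h_\pi$, and finitely many *marks* $\theta_m(T)\in\Sigma$. Let $N_0=\{i:\gamma_i(\tilde t_0)\le\tilde t_1\}$. Note that $0\in N_0$ and $\gamma_0(t_0)=t_0$.

In case (A) put $\sigma=\eta^{-1}$. The cell of $s$ is its orbit $\{\sigma^\nu(s):\nu\in\mathbb Z\}$. Take $\Sigma=[s_*,\sigma(s_*))$, where the orbit of $s_*$ misses $\tilde t_1$ and all $\gamma_i(\tilde t_0)$, and set
$$h_\pi(s;T,u)=\sum_{\nu:\ t_0\le\sigma^\nu(s)\le t_1}\chi(\sigma^\nu(s))\,z(\sigma^\nu(s);t_0,u)\,\frac{d\sigma^\nu(s)}{ds}.\tag{7}$$
The marks are the points of $\Sigma$ on the orbits of $t_1$ and of $\gamma_i(t_0)$, $i\in N_0$, one mark for each.

In case (B) take $\Sigma=J$, and let the cell of $s$ be $\{s\}$. Let $\psi(s;t_1)$ solve the second equation in (4) on $[a,t_1]$, with the same $\chi$, and vanish for $s>t_1$. Put $h_\pi=0$ for $s\notin I$, and for $s\in I$ put
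$$h_\pi(s;T,u)=\psi(s;t_1)\Big[f(s,y,u(s))+\sum_{j:\ s<\sigma_j(t_0)}A_j(s)\dot{\tilde\varphi}(\eta_j(s))\Big].\tag{8}$$
Here $y_i=\tilde\varphi(\tau_i(s))$ if $s<\gamma_i(t_0)$, and $y_i=\bar x(\tau_i(s))$ otherwise. The marks are those of the points $\gamma_i(t_0)$, $\sigma_j(t_0)$, $w(t_1)$ that lie in $\tilde I$ when $T=\tilde T$. The map $w$ runs over all compositions of the $\eta_j$, including the identity.

In both cases $h_\pi$ involves only finitely many values of $u$, all on the cell of $s$. It involves $T$ only through the side of each mark on which $s$ lies (Lemma 3).

Now assume in addition:

**(C)** $F$ is continuous in all its arguments, $U$ is compact, $\Omega$ consists of all measurable $u:J\to U$, and the $\gamma_i$ are differentiable at $\tilde t_0$.

The optimal control is still only measurable. Define the maximized Hamiltonian by the finite-dimensional maximum
$$\mathcal H_\pi(s)=\max_uh_\pi(s;\tilde T,u).$$
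Let $\Theta$ be the set of positions $\theta_m(\tilde T)$, and let $G_\theta=\{m:\theta_m(\tilde T)=\theta\}$ for $\theta\in\Theta$. For $P\subset G_\theta$ let $H_\pi(\theta,P)$ be the same maximum at $s=\theta$, computed as if $s$ were to the right of the marks in $P$ and to the left of the other marks in $G_\theta$. The jump of $\mathcal H_\pi$ at $\theta$ is then
$$[\mathcal H_\pi](\theta)=\mathcal H_\pi(\theta+)-\mathcal H_\pi(\theta-)=H_\pi(\theta,G_\theta)-H_\pi(\theta,\emptyset).$$

Let the linear form $c_m(d)$ be the differential of $\theta_m$ at $\tilde T$. We say there is *no resonance* if, for each $\theta$, all the $c_m$ with $m\in G_\theta$ equal one form $c_\theta$.

In general, choose an ordering $m_1,m_2,\dots$ of each $G_\theta$, and put $P_\nu=\{m_1,\dots,m_\nu\}$, $P_0=\emptyset$. The closed convex cone on which $c_{m_1}(d)\le c_{m_2}(d)\le\cdots$ for every $\theta$ is called a *sector*. The sectors cover $R^2$. On a sector define
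$$W'_\pi(d)=\pi\tilde Q_Td-\sum_{\theta\in\Theta}\sum_\nu c_{m_\nu}(d)\,\big[H_\pi(\theta,P_\nu)-H_\pi(\theta,P_{\nu-1})\big].\tag{9}$$

**THEOREM 2.** *Assume the hypotheses of Theorem 1 and (C).*

*a) Formula (9) defines a continuous function on $R^2$, and $W_\pi(d)=W'_\pi(d)+o(|d|)$ uniformly in $\pi\in\Pi$. For $\pi\in\Pi$ we also have $h_\pi(s;\tilde T,\tilde u)=\mathcal H_\pi(s)$ a.e. on $\Sigma$.*

*b) For every sector $D$ there is $\pi\in\Pi$ with $W'_\pi(d)\le0$ for all $d\in D$.*

*c) If there is no resonance, then some $\pi\in\Pi$ satisfies*
$$\pi\tilde Q_T=\sum_{\theta\in\Theta}[\mathcal H_\pi](\theta)\,c_\theta.\tag{10}$$
*In particular, in case (A), define $\mathcal H_\pi$ on all of $R$ by means of (7). If $\tilde t_1$ and the points $\gamma_i(\tilde t_0)$, $i\in N_0$, lie on pairwise different orbits, then (10) reads*
$$\pi\tilde Q_{t_0}=\sum_{i\in N_0}\dot\gamma_i(\tilde t_0)\,[\mathcal H_\pi](\gamma_i(\tilde t_0)),\qquad\pi\tilde Q_{t_1}=[\mathcal H_\pi](\tilde t_1).\tag{11}$$

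The strict form of these inequalities is sufficient for first-order growth, among variations whose size is comparable to the shift of the moments. In this sense the conditions are exact.

**THEOREM 3.** *Let an admissible $\tilde\mu$ satisfy the hypotheses of Theorem 2 other than local optimality. Suppose that for every $d\ne0$ some $\pi\in\Pi$ has $W'_\pi(d)<0$. Then there is $c>0$ with the following property. For every $B>0$, all admissible $\mu$ close enough to $\tilde\mu$ with $\rho(\mu,\tilde\mu)\le B|T-\tilde T|$ satisfy $q^0(\mu)\ge q^0(\tilde\mu)+c|T-\tilde T|$.*

**EXAMPLE 1.** Let $J=[-1,3]$, $\Delta=\{0\}$ and
$$\dot x(t)=\alpha\dot x(t-1)+u(t),\qquad|u|\le1.$$
Minimize $\beta(t_1)-x(t_1)$ under the constraints $t_0=0$, $x_0=0$. The largest value of $x(t_1)$ is $t_1$ for $t_1\le1$, and $1+|1+\alpha|(t_1-1)$ for $1\le t_1\le2$.

First take $\alpha=-2$ and $\beta(t)=t+\frac12(t-\frac32)^2$. For $\tilde t_1\in(1,2)$ the best control switches from $-1$ to $1$ at $\tilde t_1-1$, and the cost is $\frac12(\tilde t_1-\frac32)^2$. So $\dot{\tilde x}(t-1)$ jumps at $\tilde t_1$, and [1] does not apply. Moving $t_1$ without changing the control on $[0,\tilde t_1]$ yields only the one-sided conditions $-1\le\dot\beta(\tilde t_1)\le3$. These hold for every $\tilde t_1\in(1,2)$.

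In contrast, (5) and (11) force $\pi_0\ne0$. After scaling to $\pi_0=-1$ we have $\chi=1$, $\mathcal H_\pi(\tilde t_1-)=2$ and $\mathcal H_\pi(\tilde t_1+)=1$. Thus (11) gives $\dot\beta(\tilde t_1)=1$, which singles out the optimal moment $\frac32$.

Next take $\beta(t)=\lambda t$ with $|1+\alpha|<\lambda<1$. Then $\tilde t_1=1=\sigma(\tilde t_0)$ is locally optimal. So resonance occurs for an open set of parameters $(\alpha,\lambda)$.

**EXAMPLE 2.** The multiplier in Theorem 2 b) cannot always be chosen independently of the sector. With the same $J$ and $\Delta$, and $U=[0,1]^2$, consider
$$\dot x^1(t)=-1+\dot x^1(t-1)+u^1(t),\qquad\dot x^2(t)=2-\tfrac12\dot x^2(t-1)+u^2(t).$$
Minimize $x^1(t_1)$ under the constraints $x^1(t_1)-x^2(t_1)=0$, $t_0=0$, $x_0=(1,-2)$.

For $t_1<2$, each $x^i(t_1)$ is nondecreasing in $u^i$. For $u=0$ we have $\max_ix^i(t_1)=|t_1-1|$. Hence $\tilde t_1=1$, $\tilde u=0$ is locally optimal. Here $\chi=(\pi_0+\pi_1,-\pi_1)$, and (5) gives $\chi_1,\chi_2\le0$. Taking $u=0$ in the definition of $W_\pi$ gives
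$$W'_\pi(0,1)\ge-2\chi_1+\chi_2,\qquad W'_\pi(0,-1)\ge\chi_1-2\chi_2.$$
If $W'_\pi\le0$ on $R^2$, adding these inequalities gives $\chi=0$, so $\pi_0=\pi_1=0$. The multipliers of $x_0$ vanish by (5). That of $t_0$ vanishes because now $W'_\pi(d)=\pi_2d_0$. Thus $\pi=0$, a contradiction.

We turn to the proofs. Lemmas 1–3 use the hypotheses of Theorem 1 except optimality. The letter $C$ denotes constants independent of the elements considered.

**LEMMA 1.** *Every element close to $\tilde\mu$ has a unique solution, and $|Q(\mu)-Q(\mu')|\le C\rho(\mu,\mu')$ for $\mu,\mu'$ close to $\tilde\mu$.*

*Proof.* Choose $N$ so that every composition of $N$ of the maps $\eta_j$ sends $b$ below $a$. Let $\Gamma$ be the finite set of compositions of length at most $N$, including the identity.

Let $K\subset O$ be a compact neighborhood of $\tilde x(\tilde I)\cup\tilde\varphi(J_1)$. Multiply $F$ by a smooth function of $y$ that has compact support in $O^{p+1}$ and equals 1 on $K^{p+1}$. The recursion (3) has at most $N$ steps. By 2), $Z$ is therefore bounded uniformly in $\xi,t_0,u$ and $\|\varphi-\tilde\varphi\|\le1$. So fixed bounds $|F_z|\le M$ and $|F_y|\le L(t)$ apply. Extend $L$ by zero and put
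$$\Lambda(t)=1+\sum_{w\in\Gamma}L(w(t)).$$
This function is integrable on $J_1$.

Call $t\in J$ *regular* for $(\mu,\mu')$ if no point $w(t)$, $w\in\Gamma$, lies in $\{u\ne u'\}$ or in a closed segment joining $\gamma_i(t_0)$ and $\gamma_i(t'_0)$, $0\le i\le p$. The other points form a set of measure at most $C\rho(\mu,\mu')$. At a regular point the two recursions (3) use the same control values and the same branches. Hence
$$|Z(t;\xi,\mu)-Z(t;\xi',\mu')|\le C\Lambda(t)\Big(\max_{[a,t]}|\xi-\xi'|+\|\varphi-\varphi'\|\Big).\tag{12}$$

By (12) with $\mu'=\mu$, the operator
$$\xi\mapsto x_0+\int_{t_0}^{\max(t,t_0)}Z(s;\xi,\mu)\,ds$$
is a contraction of $C(J,R^n)$ in the norm $\max_t|\xi(t)|\exp(-2C\int_a^t\Lambda)$. Its fixed point $\xi_\mu$ is Lipschitz, uniformly in $\mu$. Use (12) at regular points and the bound for $Z$ at the others. Gronwall's inequality then gives
$$\max_J|\xi_\mu-\xi_{\mu'}|\le C\rho(\mu,\mu').$$

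Any solution of (1), (2) satisfies the same integral equation on $I$, once $K$ is enlarged to contain its range. This proves uniqueness, and shows that $\xi_{\tilde\mu}=\bar x$ on $[a,\tilde t_1]$. Consequently $|\xi_\mu-\bar x|\le C\rho(\mu,\tilde\mu)$ on $[a,t_1]$. For $\mu$ near $\tilde\mu$ the cutoff is thus inactive, and $\xi_\mu$ gives the solution on $I$. The estimate for $Q$ follows. ∎

**LEMMA 2.** *As $\rho=\rho(\mu,\tilde\mu)\to0$, uniformly in $|\pi|=1$,*
$$\pi[Q(\mu)-Q(\tilde\mu)]=(\pi\tilde Q_{x_0}+\chi(\tilde t_0))(x_0-\tilde x_0)+\Phi_\pi(\varphi-\tilde\varphi)+E_\pi(T,u)+o(\rho).\tag{13}$$

*Proof.* Write $\delta x_0=x_0-\tilde x_0$, $\delta\varphi=\varphi-\tilde\varphi$ and $z=z(\cdot;t_0,u)$. We split the increment of the derivative into two parts.

The first part is $\zeta=1_Iz-1_{\tilde I}\dot{\tilde x}$. It is bounded, and by (12) it vanishes outside a set of measure $O(\rho)$. It will be kept exactly.

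The second part is $e=Z(\cdot;\xi_\mu,\mu)-z$ for $t\le t_1$, with $e=0$ for $t>t_1$. Thus $e=\delta\dot\varphi$ for $t<t_0$, and $e=\dot x-z$ a.e. on $I$. By (12), $|e|\le C\rho\Lambda$ a.e. This part will be linearized.

Put
$$Y(t)=\delta x_0+\int_a^t(\zeta+1_Ie)\,ds.$$
Then $|Y|\le C\rho$, $Y=x-\bar x$ on $I$, and $Y(b)=x(t_1)-\tilde x(\tilde t_1)$. Let $Y^*$ equal $\delta\varphi$ for $t<\tilde t_0$ and $Y$ for $t\ge\tilde t_0$. On $\tilde I$ define
$$\mathcal R(t)=e(t)-\sum_jF_{z_j}[t]e(\eta_j(t))-\sum_iF_{y_i}[t]Y^*(\tau_i(t)).$$

We claim that $\int_{\tilde I}|\mathcal R|=o(\rho)$. The functions $|\mathcal R|/\rho$ have a common integrable majorant. By passing to subsequences, it suffices to consider sequences $\mu_n$ with $\sum\rho_n<\infty$. By the Borel–Cantelli lemma, almost every $t\in\tilde I$ belongs to $I_n$ and is regular for $(\mu_n,\tilde\mu)$ for all large $n$.

For such $t$ and $n$, $e(t)$ is the increment of $F(t,\cdot,\cdot,\tilde u(t))$ when its arguments along $\tilde\mu$ receive the increments $Y^*(\tau_i(t))$ and $e(\eta_j(t))$. For almost every fixed $t$ these increments are $O(\rho_n)$. Differentiability gives $\mathcal R(t)=o(\rho_n)$, and dominated convergence proves the claim.

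Since $|e|\le C\rho\Lambda$, the integral of $|e|$ over intervals of length $O(\rho)$ is $o(\rho)$. Integrating $(\chi Y)^{\cdot}$ over $J$ therefore gives
$$\pi\tilde Q_{x_1}Y(b)=\chi(\tilde t_0)\delta x_0+\int_J\chi\zeta\,dt+\int_{\tilde I}(\chi e+\dot\chi Y)\,dt+o(\rho).$$
In $\int_{\tilde I}\psi\mathcal R$, make the substitutions $t\to\sigma_j(t)$ and $t\to\gamma_i(t)$ in the delayed terms, and use (4). This gives
$$\int_{\tilde I}\psi\mathcal R\,dt=\int_{\tilde I}(\chi e+\dot\chi Y)\,dt-\Phi_\pi(\delta\varphi)+o(\rho).$$
The left side is $o(\rho)$. Combining the last two formulas with the differentiability of $Q$ yields (13). ∎

**LEMMA 3.** *For $T,T'$ near $\tilde T$ the following statements hold.*

*(i) The cells partition $J$. The cells of a measurable set $\Sigma'\subset\Sigma$ cover a part of $J$ of measure at most $C\operatorname{mes}\Sigma'$.*

*(ii) The function $h_\pi(s;T,u)$ is linear in $\pi$ and bounded by $C|\pi|$. It depends on $u$ only through finitely many values on the cell of $s$. If $s$ is not a mark, it depends on $T$ only through the set $\{m:\theta_m(T)<s\}$.*

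*(iii) We have*
$$\int_{t_0}^{t_1}\chi(t)z(t;t_0,u)\,dt=\int_\Sigma h_\pi(s;T,u)\,ds,\tag{14}$$
$$\int_\Sigma|h_\pi(s;T,u)-h_\pi(s;T',u)|\,ds\le C|\pi||T-T'|.\tag{15}$$

*Proof.* In case (A) each orbit meets $\Sigma$ exactly once, and only finitely many intervals $\sigma^\nu(\Sigma)$ meet $J$. The substitutions $t=\sigma^\nu(s)$ give (i) and (14).

The recursion (3) links only points of one orbit. The moments enter (7) only through comparisons of $\sigma^\nu(s)$ with $t_1$ and with $\gamma_i(t_0)$, $i\in N_0$. Each of these points has the form $\sigma^{\nu_m}(\theta_m(T))$, with $\nu_m$ independent of $T$. The comparison is decided by the sign of $\nu-\nu_m$ or, if $\nu=\nu_m$, by the sign of $s-\theta_m(T)$. This proves (ii).

In case (B), (i) is trivial. Multiply the equation for $\psi(\cdot;t_1)$ by $z$, integrate over $I$ and change variables. We obtain
$$\int_I\chi z\,dt=\int_I\psi(s;t_1)\Big[z(s)-\sum_{j:\ s\ge\sigma_j(t_0)}A_j(s)z(\eta_j(s))\Big]ds,$$
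which is (14) by (3). Solving for $\psi(s;t_1)$ by steps shows that it depends on $t_1$ only through the inequalities $s\le w(t_1)$. Those points $\gamma_i(t_0),\sigma_j(t_0),w(t_1)$ that are not marks stay outside $I$, each on a fixed side. This proves (ii).

In both cases the marks are Lipschitz in $T$, so (ii) implies (15). ∎

**PROOF OF THEOREM 1.** To each triple $(\delta x,\varphi,v)\in R^n\times\Delta\times\Omega$ associate the linear form
$$\kappa(\pi)=(\pi\tilde Q_{x_0}+\chi(\tilde t_0))\delta x+\Phi_\pi(\varphi-\tilde\varphi)+E_\pi(\tilde T,v).$$
Then $\Pi$ is the set of $\pi\in S$ at which all these forms are nonpositive. Hence it is compact.

Suppose the theorem fails. Then there are a continuous $d:\Pi\to R^2$, a number $c>0$ and a sequence of values $\varepsilon\to0+$ such that
$$W_\pi(\varepsilon d(\pi))>2c\varepsilon\quad\text{for all }\pi\in\Pi.$$
This includes the case $\Pi=\emptyset$. Extend $d$ continuously to $S$ by Tietze's theorem, taking $d=0$ if $\Pi$ is empty. Put $T(\pi)=\tilde T+\varepsilon d(\pi)$.

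We shall construct elements $\mu_\pi$, continuous in $\pi\in S$, with $\pi[Q(\mu_\pi)-Q(\tilde\mu)]>0$ on all of $S$. The constants $C$ do not depend on $\varepsilon$.

*Step 1: multipliers near $\Pi$.* Let $\Sigma_\varepsilon$ be the union of the $C\varepsilon$-neighborhoods of the points $\theta_m(\tilde T)$, with $C$ so large that $|\theta_m(T(\pi))-\theta_m(\tilde T)|<C\varepsilon$ for all $m,\pi$. Let $\Omega_\varepsilon$ consist of the controls in $\Omega$ that equal $\tilde u$ outside the cells of $\Sigma_\varepsilon$.

Given $u\in\Omega$, let $u'$ equal $u$ on these cells and $\tilde u$ elsewhere. Let $u''$ equal $\tilde u$ on these cells and $u$ elsewhere. By Lemma 3,
$$E_\pi(T(\pi),u)=E_\pi(T(\pi),u')+E_\pi(\tilde T,u'').$$
For $\pi\in\Pi$ the last term is nonpositive. So for each $\pi\in\Pi$ some $u\in\Omega_\varepsilon$ satisfies $E_\pi(T(\pi),u)>2c\varepsilon$.

For $u\in\Omega_\varepsilon$, $\pi\in S$ and any vector $\pi'$, Lemma 3 gives
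$$|E_{\pi'}(T(\pi),u)|\le C_1\varepsilon|\pi'|.\tag{16}$$
Together with (15) and linearity in the multiplier, this gives for $\pi,\pi'\in S$
$$|E_\pi(T(\pi),u)-E_{\pi'}(T(\pi'),u)|\le C\varepsilon\big(|\pi-\pi'|+|d(\pi)-d(\pi')|\big).$$
Choose $\delta>0$, independent of $\varepsilon$, so that the right side is at most $c\varepsilon$ when $|\pi-\pi'|<2\delta$.

Cover $\Pi$ by finitely many relatively open $\delta$-balls of $S$ with centers $\pi^i\in\Pi$, $i\ge1$. Let $S_0$ be their union. Take a continuous partition of unity $\{\alpha_i\}_{i\ge0}$ on $S$ such that $\alpha_0=0$ on $S_0$ and, for $i\ge1$, $\alpha_i(\pi)=0$ when $|\pi-\pi^i|\ge2\delta$. Put $u_0=\tilde u$, and for $i\ge1$ choose $u_i\in\Omega_\varepsilon$ with $E_{\pi^i}(T(\pi^i),u_i)>2c\varepsilon$. Then
$$\sum_i\alpha_i(\pi)E_\pi(T(\pi),u_i)\ge\begin{cases}c\varepsilon,&\pi\in S_0,\\-C_1\varepsilon,&\pi\in S\setminus S_0.\end{cases}\tag{17}$$

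*Step 2: the remaining multipliers.* The compact set $S\setminus S_0$ misses $\Pi$. Hence there are finitely many triples $(\delta x_j,\varphi_j,v_j)$, independent of $\varepsilon$, whose forms satisfy $\max_j\kappa_j>0$ on this set. Put $\beta_j=B\max(\kappa_j,0)$. For a large constant $B$,
$$\sum_j\beta_j\kappa_j\ge0\ \text{ on }S,\qquad\sum_j\beta_j\kappa_j\ge c+C_1\ \text{ on }S\setminus S_0.\tag{18}$$

*Step 3: mixing the controls.* Give $v_j$ the weight $\varepsilon\beta_j(\pi)$, and give $u_i$ the weight $(1-\varepsilon\sum_j\beta_j(\pi))\alpha_i(\pi)$. For small $\varepsilon$ the weights are nonnegative and sum to 1.

Cut $\Sigma$ into $n_\varepsilon$ equal intervals. Cut each of these into consecutive pieces with lengths proportional to the weights. On the cells of each piece, let $u_\pi$ equal the corresponding control. Then $u_\pi\in\Omega$ and $\operatorname{mes}\{u_\pi\ne\tilde u\}\le C\varepsilon$, whatever $n_\varepsilon$ is. Also $\operatorname{mes}\{u_{\pi'}\ne u_\pi\}\to0$ as $\pi'\to\pi$.

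As $n_\varepsilon\to\infty$, the integral of a function over the pieces belonging to a weight $\lambda$ tends to $\lambda$ times its integral over $\Sigma$, uniformly in the weights. This is clear for uniformly continuous functions. By density it holds uniformly on compact subsets of $L_1(\Sigma)$.

For fixed $\varepsilon$ there are finitely many controls $u_i,v_j$. For each of them the map $\pi\mapsto h_\pi(\cdot;T(\pi),u)\in L_1(\Sigma)$ is continuous, by Lemma 3. We can therefore choose $n_\varepsilon$ so that $E_\pi(T(\pi),u_\pi)$ is within $\varepsilon^2$ of the corresponding weighted mean, for all $\pi\in S$. By (15) and (16),
$$E_\pi(T(\pi),u_\pi)=\sum_i\alpha_iE_\pi(T(\pi),u_i)+\varepsilon\sum_j\beta_jE_\pi(\tilde T,v_j)+O(\varepsilon^2).\tag{19}$$

Put
$$\mu_\pi=\Big(T(\pi),\ \tilde x_0+\varepsilon\sum_j\beta_j\delta x_j,\ \tilde\varphi+\varepsilon\sum_j\beta_j(\varphi_j-\tilde\varphi),\ u_\pi\Big).$$
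For small $\varepsilon$ this is an element, since $\Delta$ is convex, and $\rho(\mu_\pi,\tilde\mu)\le C\varepsilon$. By Lemma 1 the map $X(\pi)=Q(\mu_\pi)-Q(\tilde\mu)$ is continuous on $S$. By (13) and (17)–(19),
$$\pi X(\pi)\ge c\varepsilon+o(\varepsilon)>0\quad\text{on }S$$
for all small $\varepsilon$ in our sequence.

*Step 4: meeting the constraints.* The projection $\pi\mapsto\hat\pi=(\pi_1,\dots,\pi_l)$ identifies $S$ with the closed unit ball of $R^l$. Put $\hat X=(X^1,\dots,X^l)$. On the boundary of the ball $\pi_0=0$, so $\hat\pi\hat X>0$ there.

If $\hat X$ had no zero, Brouwer's theorem would give a fixed point of $-\hat X/|\hat X|$. This would be a boundary point with $\hat\pi\hat X<0$, which is impossible. So $\hat X(\pi)=0$ for some $\pi\in S$; for $l=0$ this is trivial.

For this $\pi$ the element $\mu_\pi$ is admissible and $\pi_0X^0(\pi)>0$. Since $\pi_0\le0$, we get $q^0(\mu_\pi)<q^0(\tilde\mu)$. As $\varepsilon$ is arbitrarily small, this contradicts local optimality. ∎

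**PROOF OF THE COROLLARY.** Let $d(\pi)$ be the metric projection of $g(\pi)$ onto $D$. It is continuous in $\pi$, and $g(\pi)d(\pi)=|d(\pi)|^2$. By (6), $\min_\Pi|d(\pi)|^2\le0$. The projection vanishes exactly when $g(\pi)d\le0$ on $D$. ∎

**PROOF OF THEOREM 2.** For fixed $T$ the marks cut $\Sigma$ into finitely many intervals. By (C), on each of them $h_\pi$ is a uniformly continuous function of $s$ and of finitely many values in $U$. These values can be chosen independently on different cells. Approximation by piecewise constant controls therefore gives
$$\sup_u\int_\Sigma h_\pi(s;T,u)\,ds=\int_\Sigma\max_uh_\pi(s;T,u)\,ds.$$
For $\pi\in\Pi$, (5) and (14) now show that $h_\pi(s;\tilde T,\tilde u)=\mathcal H_\pi(s)$ a.e., and that
$$W_\pi(d)=\pi\tilde Q_Td+\int_\Sigma\Big[\max_uh_\pi(s;\tilde T+d,u)-\mathcal H_\pi(s)\Big]ds.$$

The integrand vanishes outside the $C|d|$-neighborhood of $\Theta$. Near $\theta\in\Theta$, continuity gives, uniformly in $\pi$ and for $s$ not a mark,
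$$\max_uh_\pi(s;\tilde T+d,u)=H_\pi\big(\theta,\{m\in G_\theta:\theta_m(\tilde T+d)<s\}\big)+o(1).$$
Replacing $\theta_m(\tilde T+d)$ by $\theta+c_m(d)$ changes the index set only for $s$ in a set of measure $o(|d|)$. Hence, up to $o(|d|)$, $W_\pi(d)$ equals
$$\pi\tilde Q_Td+\sum_\theta\int_R\Big[H_\pi(\theta,\{m\in G_\theta:c_m(d)<\lambda\})-H_\pi(\theta,\{m\in G_\theta:0<\lambda\})\Big]d\lambda.$$
This expression is continuous in $(\pi,d)$. On a sector its integrand equals
$$\sum_\nu\big[H_\pi(\theta,P_\nu)-H_\pi(\theta,P_{\nu-1})\big]\big(1_{\{\lambda>c_{m_\nu}(d)\}}-1_{\{\lambda>0\}}\big).$$
Integration gives (9). This proves a), without using optimality.

On a sector, (9) is linear in $d$ with coefficients continuous in $\pi$. So b) follows from the Corollary.

Without resonance every sector is $R^2$ and the inner sum in (9) telescopes. A linear form that is nonpositive on $R^2$ is zero, which gives (10).

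In case (A), (7) implies $\mathcal H_\pi(t)=\mathcal H_\pi(\sigma^\nu(t))\,d\sigma^\nu(t)/dt$, and the same relation holds for the jumps. Each mark is $\sigma^\nu(t_1)$ or $\sigma^\nu(\gamma_i(t_0))$ for some $\nu$. The chain rule then turns (10) into (11). ∎

**PROOF OF THEOREM 3.** By continuity and compactness of the unit circle, there is $c>0$ such that for each $d$ some $\pi\in\Pi$ has $W'_\pi(d)\le-2c|d|$. Take such a $\pi$ for $d=T-\tilde T$; the case $d=0$ is trivial. By (5), (13) and Theorem 2 a),
$$\pi_0\big[q^0(\mu)-q^0(\tilde\mu)\big]\le W_\pi(d)+o(|d|)\le-c|d|$$
for $\mu$ close enough to $\tilde\mu$. Since $-1\le\pi_0\le0$, the assertion follows. ∎

**REMARK.** We show how Theorem 1 yields the theorem of [1], without assuming (C). We read [1] with $A$ and $A_v$ bounded and $\dot\gamma$ continuous at $\tilde t_0$, as its formulas implicitly require. We also correct two misprints there: the second adjoint equation should begin with $\psi$ rather than $\dot\psi$, and a plus sign is missing in the condition for $t_0$.

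Let $\Omega$ consist of the control pairs $(u,v)$ of [1] with $|v-\tilde v|\le\delta/2$, where $\delta$ is the radius of optimality in [1]. Local optimality in the sense of [1] then implies Definition 3. Write $\tilde A$, $\tilde f$ for $A$, $f$ with the optimal controls inserted. By (4), for bounded measurable $\delta z$ and $t^*\in\tilde I$,
$$\int_{t^*}^{\tilde t_1}\chi\,\delta z\,dt=\int_{t^*}^{\tilde t_1}\psi\,[\delta z-\tilde A\,\delta z(\eta)]\,dt+\int_{\eta(t^*)}^{t^*}\psi(\sigma)\tilde A(\sigma)\dot\sigma\,\delta z\,dt.\tag{20}$$

Take $t^*=\tilde t_0$ and $\delta z=z-\dot{\tilde x}$, where $z=z(\cdot;\tilde t_0,(u,v))$. The last condition in (5) becomes
$$\int_{\tilde I}\psi\Big\{[A(t,v)-\tilde A]\,z(\eta)+f(t,\tilde x,\tilde x(\tau),u)-\tilde f(t,\tilde x,\tilde x(\tau))\Big\}dt\le0.$$
Setting $v=\tilde v$ gives the condition of [1] for $u$. Setting $u=\tilde u$ and differentiating along $\tilde v+\lambda(v-\tilde v)$ gives the condition for $v$. The conditions for $\varphi$, $x_0$ and $x_1$ are contained in (4) and (5).

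For the moments, put $\gamma^*=\gamma(\tilde t_0)$, $\sigma^*=\sigma(\tilde t_0)$ and
$$z^0=\tilde A(\tilde t_0)\dot{\tilde\varphi}(\eta(\tilde t_0))+\tilde f(\tilde t_0,\tilde x_0,\tilde\varphi(\tau(\tilde t_0))),$$
$$z^1=\tilde A(\tilde t_1)\dot{\tilde x}(\eta(\tilde t_1))+\tilde f(\tilde t_1,\tilde x(\tilde t_1),\tilde x(\tau(\tilde t_1))),$$
$$f^*=\tilde f(\gamma^*,\tilde x(\gamma^*),\tilde x_0)-\tilde f(\gamma^*,\tilde x(\gamma^*),\tilde\varphi(\tilde t_0)).$$
Keep the optimal controls, and apply (20) with $t^*=\max(t_0,\tilde t_0)$ and $\delta z=z(\cdot;t_0)-z(\cdot;\tilde t_0)$. The continuity and non-resonance hypotheses of [1] have the following consequences, with upper signs for $t_0>\tilde t_0$.

- The function $\psi$ is continuous at $\gamma^*$, and $\psi\tilde A$ is continuous at $\sigma^*$.
- The bracket in (20) is $\mp f^*+o(1)$ between $\gamma^*$ and $\gamma(t_0)$, and zero elsewhere.
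- In the last integral of (20), $\delta z=\mp(z^0-\dot{\tilde\varphi}(\tilde t_0))+o(1)$ between $\tilde t_0$ and $t_0$, and $\delta z=0$ elsewhere.
- The short end segments contribute $-\chi(\tilde t_0)z^0d_0+\psi(\tilde t_1)z^1d_1+o(|d|)$ to $E_\pi$.

Hence $W_\pi(d)\ge g_0d_0+g_1d_1-o(|d|)$ uniformly in $\pi$, where
$$g_0=\pi\tilde Q_{t_0}-\chi(\tilde t_0)z^0-\psi(\sigma^*)\tilde A(\sigma^*)[z^0-\dot{\tilde\varphi}(\tilde t_0)]\dot\sigma(\tilde t_0)-\psi(\gamma^*)f^*\dot\gamma(\tilde t_0),$$
$$g_1=\pi\tilde Q_{t_1}+\psi(\tilde t_1)z^1.$$
The Corollary with $D=R^2$ gives $\pi\in\Pi$ with $g_0=g_1=0$. These are the two remaining conditions of [1].

We close with the relation to earlier work. Conditions for the optimal moments of quasi-linear neutral equations, in the form of equalities and inequalities, were developed in [1–4]. They rest on continuity, or on the existence of one-sided limits, along the optimal element. Theorems 1 and 2 need no such limits. They also re-optimize the control on every cell affected by a shift of the moments, which is what produces equalities for discontinuous controls.

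Boccia and Vinter [5, Theorem 3.1] proved a two-sided condition for the final moment with measurable time dependence and nonsmooth data. Their free-time problem has a fixed initial moment, constant state delays, and no delayed derivatives or controls. We do not treat nonsmooth data, the variable structure of [3], or the optimization of delays in [4]. Nor do we treat nonlinear or controlled dependence on several unrelated neutral delays.

No novelty is claimed for the fixed-time maximum condition in (5). To our knowledge, the idea of retaining the exact increment of the delayed derivative goes back to Melikov [6]. Grouping times along an orbit is the device of Warga and Guinn, discussed in [5]. Rapid mixing of controls combined with Brouwer's theorem comes from Gamkrelidze and Kharatishvili [7]. Multipliers that depend on the direction or branch are familiar from [8, 9]. The inner sum in (9) is the Lovász extension [10] of the set function $H_\pi(\theta,\cdot)-H_\pi(\theta,\emptyset)$. The contribution of this paper is condition (6), its explicit forms (9)–(11), and their sharpness as shown by Theorem 3 and Example 2.
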